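# Universal Online Learning: Sharp Mistake Bounds for Capped Nearest Neighbors and a Phase Transition at $k=2^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard's capped nearest neighbor rule $k$C1NN discards a sample once it has been used $k$ times, and this makes it optimistically universal. We ask what the deletions cost on problems that the ordinary nearest neighbor rule (1NN) already solves. On sequences in $[0,1]^d$ whose classes are separated by a fixed margin, 1NN makes a bounded number of mistakes. For the sup norm, we show that the worst-case number of mistakes of $k$C1NN in $T$ rounds is $\Theta(T^{1-(\log_2k)/d})$ if $k<2^d$, $\Theta(\log^dT)$ if $k=2^d$, and $\Theta(1)$ if $k>2^d$. The dependence on the margin is also sharp, and for 2C1NN the result holds in every norm. We deduce exact rates for Lipschitz regression. Finally, we show that universality does not require this cost. Overwriting labels instead of deleting points gives an optimistically universal rule that keeps the worst-case guarantees of 1NN, up to factors of two, in every metric space.

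## 1 Introduction

In noiseless online learning, points $x_1,x_2,\dots$ of a metric space arrive one at a time, and the learner must predict each value $y_t=f^*(x_t)$ before seeing it. A rule is *optimistically universal* if its average loss vanishes for every measurable $f^*$, under every input process for which some rule achieves this [Han21]. Blanchard [Bla22] proved that 1NN does not have this property, because one atypical sample can serve as the neighbor of many later points. He also proved that deleting each sample after $k\ge2$ uses repairs the defect.

The cap applies to good samples too. A sequence of queries can therefore empty a region that the rule had already learned. We ask how often this can happen.

**Motivation and related work.** Kulkarni and Posner [KP95] showed that 1NN has guarantees on *arbitrary* sequences in totally bounded spaces. It makes finitely many mistakes on separated classes, and its loss on Lipschitz targets is controlled by covering numbers. Dasgupta and So [DS24] proved consistency of 1NN for dominated processes, with rates for smoothed ones. The known guarantees for $k$C1NN [Bla22, BJ23] are asymptotic. To our knowledge, neither its worst-case rate nor the existence of a finite mistake bound under a margin has been studied. Blanchard, Hanneke and Jaillet [BHJ23] gave another route to optimistic universality, based on removing duplicate inputs.

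The closest techniques come from online transportation, where requests are greedily assigned to fixed servers of limited capacity. We borrow the *leaf distance* from that literature [KP00, AAP23]. Arndt, Ascher and Pruhs [AAP23] balance $k$-fold branching against the doubling of distances to obtain a tight competitive ratio. Doubling along paths also appears in the path lemma of [Bla22]. In our problem each request creates $k$ new units of capacity, and these must fit in a bounded space. This is how the dimension enters.

**Contributions.** We bound the number of long edges of $k$C1NN in any metric space, and we construct matching sequences in finite dimension. For instance, 2C1NN can make order $\sqrt T$ mistakes on a half-plane with constant margin, and no fixed cap gives a finite mistake bound in all Euclidean spaces. We then give a variant of 1NN that is optimistically universal and has no such defect.

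**Outline of the paper.** Sections 2 and 3 contain the definitions and results. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 analyzes the new rule, and Section 7 lists what remains open.

## 2 Formal setup and preliminaries

**The capped rule.** Let $(\mathcal X,\rho)$ be a metric space and $k\ge2$. The rule $k$C1NN makes a default first prediction and maintains a set of times $\mathcal D_t$, with $\mathcal D_2=\{1\}$. A repeated input is answered from memory and changes nothing. For a new input $x_t$, the rule picks $\phi(t)\in\mathcal D_t$ minimizing $\rho(x_t,x_{\phi(t)})$ and predicts $y_{\phi(t)}$. We call $t$ a *child* of $\phi(t)$. To form $\mathcal D_{t+1}$, the rule adds $t$, and removes $\phi(t)$ if it now has $k$ children. The *edge length* is $e_t=\rho(x_t,x_{\phi(t)})$. Our results hold for any tie-breaking.

**Margins.** A labeled sequence is *$\gamma$-separated* if $y_s\ne y_t$ implies $\rho(x_s,x_t)>\gamma$. Let $M_k(T,\gamma)$ be the largest number of mistakes of $k$C1NN on a $\gamma$-separated binary sequence of length at most $T$. For $A\subset\mathcal X$, let $N_A(\delta)$ be the largest size of a subset of $A$ whose pairwise distances exceed $\delta$.

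On a $\gamma$-separated sequence, 1NN makes at most $N_{\mathcal X}(\gamma)$ mistakes. Conversely, presenting a packing and contradicting every prediction gives
$$M_k(T,\gamma)\ge\min(T,N_{\mathcal X}(\gamma)),\tag{1}$$
and the same bound holds for any deterministic rule.

**Universal consistency.** As in [Bla22], let $\mathcal X$ be separable and let $(\mathcal Y,\ell)$ be a separable near-metric space with $\bar\ell=\sup\ell<\infty$. Thus $\ell$ is symmetric, vanishes exactly on the diagonal, and satisfies the triangle inequality up to a factor $c_\ell$.

A rule is *strongly* (resp. *weakly*) *universally consistent* under a process $\mathbb X=(X_t)$ if, for every measurable $f^*$, its average loss tends to $0$ almost surely (resp. in expectation). It is strongly (resp. weakly) *optimistically universal* if this holds under every process for which it holds for some rule.

**Conditions SMV and WSMV.** *A process satisfies SMV (resp. WSMV) if, for every countable measurable partition of $\mathcal X$, the number of cells met by $X_1,\dots,X_T$ is $o(T)$ almost surely (resp. in expectation).*

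Hanneke [Han21] proved that if $0<\bar\ell<\infty$, every process admitting a strongly (resp. weakly) universally consistent rule satisfies SMV (resp. WSMV).

**Notations.** Throughout, $q=\log_2k$. Constants, including those in $O,\Omega,\Theta$, may depend on $k$, $d$, the norm and the loss exponent, but not on $T$ or $\gamma$.

## 3 Main results

Define
$$\Phi(T,\gamma)=\begin{cases}T^{1-q/d}\,\gamma^{-q}&\text{if }k<2^d,\\ \gamma^{-d}\log^d(2T\gamma^d)&\text{if }k=2^d,\\ \gamma^{-d}&\text{if }k>2^d.\end{cases}$$

**Theorem 1.** *Let $\mathcal X=[0,1]^d$ with any norm. There is $\gamma_0\in(0,1]$ such that $M_k(T,\gamma)=O(\Phi(T,\gamma))$ for all $\gamma\le\gamma_0$ and $T\ge\gamma^{-d}$. In the same range, $M_k(T,\gamma)=\Theta(\Phi(T,\gamma))$ in each of the following cases:*

- *(a) the sup norm, for all $k$ and $d$;*
- *(b) any norm, if $k=2$ or $k>2^d$;*
- *(c) the Euclidean norm, if $d\ge C_0\log k$, where $C_0$ is an absolute constant.*

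Away from the critical cap $k=2^d$, the upper bound follows from an inequality valid in every metric space.

**Theorem 2.** *Let $\gamma>0$, and let $\eta_0,\dots,\eta_{n-1}>0$ have sum at most $1$. On every sequence, $k$C1NN satisfies*
$$|\{t\le T:e_t>\gamma\}|\le\frac{T}{k^n}+\sum_{j=0}^{n-1}k^{-j}N_{\mathcal X}(\eta_j2^{-j}\gamma).$$

For $p>0$, let $R_{k,p}(T)$ be the supremum of $\sum_{t\le T}|\hat y_t-y_t|^p$ for $k$C1NN, over all sequences and all 1-Lipschitz targets $[0,1]^d\to[0,1]$.

**Corollary 3.** *In cases (a)–(c), if $\min(p,q)<d$, then*
$$R_{k,p}(T)=\begin{cases}\Theta(T^{1-\min(p,q)/d})&\text{if }p\ne q,\\ \Theta(T^{1-p/d}\log T)&\text{if }p=q.\end{cases}$$

For $p<d$, the optimal rate $T^{1-p/d}$ of 1NN is therefore retained exactly when $k>2^p$. The absolute loss requires a cap of at least $3$, and the squared loss a cap of at least $5$.

Our last result concerns the following rule.

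> **Relay nearest neighbor (R1NN).** Every distinct past input holds a label, initially its own. The first prediction is a default value. A repeated input is answered with its true value and changes nothing. For a new input $x_t$, find its nearest neighbor among *all* past inputs, breaking ties by smallest index. Predict the label held there, then overwrite that label with $y_t$.

For a new input at time $t\ge2$, let $\sigma(t)$ be the time whose label R1NN predicts, and let $d_t=\min_{s<t}\rho(x_t,x_s)$. Let $V_T(A)$ count the distinct points among $x_1,\dots,x_T$ that lie outside $A$.

**Theorem 4.** *R1NN has the following properties.*

1. *For every sequence and $p\ge1$, $\sum_t\rho(x_t,x_{\sigma(t)})^p\le2^p\sum_td_t^p$, where both sums run over new inputs at times $2\le t\le T$.*
2. *Suppose $\ell(f^*(x),f^*(x'))\le\epsilon$ whenever $x,x'\in A$ and $\rho(x,x')\le\gamma$. On every sequence, the loss exceeds $\epsilon$ in at most $2N_A(\gamma/2)+3V_T(A)$ of the first $T$ rounds.*
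3. *For separable $\mathcal X$ and bounded separable near-metric $(\mathcal Y,\ell)$, R1NN is strongly and weakly optimistically universal.*

Aggregating 1NN and 2C1NN by weighted majority [LW94] would also combine universality with a finite mistake bound under a margin. Part 2 says more: each outlier, wherever it is placed, costs at most three additional mistakes.

## 4 On the long edges of the capped rule

Repeated inputs have no effect, so assume that $x_1,\dots,x_T$ are distinct.

### 4.1 General metric spaces

Define the *leaf distance* $h_t$ by backward induction. If $t\in\mathcal D_{T+1}$, set $h_t=0$. Otherwise $t$ has exactly $k$ children, and we set
$$h_t=\min_{u:\,\phi(u)=t}(e_u+h_u).$$
Following minimizing children from $s$ gives a path $s=s_0<\dots<s_l\in\mathcal D_{T+1}$ of total length $h_s$, which we call *the path of $s$*.

**Lemma 5.** *If $s<t\le T$, then $\mathcal D_t$ contains a vertex of the path of $s$. In particular, $e_t\le\rho(x_s,x_t)+h_s$.*

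**Proof.** Take the last vertex $s_i<t$. It has entered the dataset by time $t$. It is still present at time $s_{i+1}\ge t$, or at time $T+1$ if $i=l$. ∎

For $r\ge0$ and $\delta>0$, counting times $2\le t\le T$, let
$$B(r)=|\{t:e_t+h_t>r\}|,\qquad Z(r,\delta)=|\{t:h_t\le r,\ e_t>r+\delta\}|.$$

**Lemma 6.** *We have $B(2r+\delta)\le B(r)/k+Z(r,\delta)$ and $Z(r,\delta)\le N_{\mathcal X}(\delta)$.*

**Proof.** A time counted by $B(2r+\delta)$ either has $h_t>r$ or is counted by $Z(r,\delta)$. If $h_t>r$, then $t$ has $k$ children, all counted by $B(r)$. Different times have different children, which proves the first inequality.

If $s<t$ are both counted by $Z(r,\delta)$, Lemma 5 gives $r+\delta<e_t\le\rho(x_s,x_t)+r$. This proves the second. ∎

**Proof of Theorem 2.** Put $r_j=2^{-j}\gamma(1-\sum_{i<j}\eta_i)\ge0$. Then $r_0=\gamma$ and $r_j=2r_{j+1}+\eta_j2^{-j}\gamma$. Apply Lemma 6 for $j=0,\dots,n-1$, and use $B(r_n)\le T$. ∎

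Suppose now that $N_{\mathcal X}(\delta)=O(\delta^{-d})$ for $\delta\le1$, as holds in the cube. Let $\gamma\le1$ and $T\ge\gamma^{-d}$.

- If $k>2^d$, fix $\theta\in(0,1)$ with $k\theta^d>2^d$. Take $\eta_j=(1-\theta)\theta^j$ and let $n\to\infty$. Theorem 2 gives the bound $O(\gamma^{-d})$.
- If $k<2^d$, fix $\theta\in(0,1)$ with $2^d\theta^d>k$. Let $n$ be the least positive integer with $2^{nd}\ge T\gamma^d$, and take $\eta_j=(1-\theta)\theta^{n-1-j}$. The bounds on the summands grow geometrically in $j$. Both the sum and $T/k^n$ are therefore $O(\gamma^{-d}(2^d/k)^n)=O(T^{1-q/d}\gamma^{-q})$.

### 4.2 The critical cap

For $k=2^d$, the choice $\eta_j=1/n$ gives one logarithm too many. Convexity removes it.

**Lemma 7.** *Let $\mathcal X=[0,1]^d$ with any norm, and let $0<2\delta\le R\le1$. Then $\int_R^{3R/2}Z(r,\delta)\,dr=O(\delta^{1-d})$.*

**Proof.** Consider the times $t$ counted by $Z(r,\delta)$ for some $r\in[R,3R/2]$. Put
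$$a_t=\max(h_t,R),\qquad b_t=\min(e_t,2R),\qquad g_t=b_t-a_t.$$
Every such $r$ satisfies $a_t\le r\le b_t-\delta$. Hence $\delta\le g_t\le1$, and the integral is at most $\sum_tg_t$.

Join the points on the path of $t$ by segments. Parametrize the resulting curve by a 1-Lipschitz map on $[0,a_t]$ starting at $x_t$. Let $p_t\in\mathcal X$ be the point with parameter $(a_t+b_t)/2-R$, which lies in $[0,a_t/2]$.

The whole curve is within distance $R-g_t/2$ of $p_t$. Every point indexed by $\mathcal D_t$ is at distance at least $b_t$ from $x_t$, and so at least $R+g_t/2$ from $p_t$. For two of these times $s<t$, Lemma 5 now gives
$$\|p_s-p_t\|\ge(g_s+g_t)/2.$$
The open balls of radius $g_t/2$ around the $p_t$ are thus disjoint, and comparing volumes gives $\sum_tg_t^d=O(1)$. Finally, $g_t\le\delta^{1-d}g_t^d$. ∎

Let $k=2^d$, and again let $n$ be the least positive integer with $2^{nd}\ge T\gamma^d$. For $u\in[5\gamma/6,\gamma]$, set
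$$r_j=2^{-j}\Big(u-\frac{j\gamma}{6n}\Big),\qquad\delta_j=\frac{2^{-j}\gamma}{6n}.$$
Since $r_j=2r_{j+1}+\delta_j$, Lemma 6 yields
$$B(\gamma)\le B(u)\le\gamma^{-d}+\sum_{j<n}2^{-jd}Z(r_{j+1},\delta_j).$$

Now average over $u$. With $R=2^{-j}\gamma/3$, we have $r_{j+1}\in[R,3R/2]$ and $2\delta_j\le R$. By Lemma 7, the average of $Z(r_{j+1},\delta_j)$ is
$$O(2^j\gamma^{-1}\delta_j^{1-d})=O(2^{jd}n^{d-1}\gamma^{-d}).$$
Hence $B(\gamma)=O(n^d\gamma^{-d})$.

In all three regimes, we have shown that in the cube
$$|\{t\le T:e_t>\gamma\}|=O(\Phi(T,\gamma))\qquad\text{for }T^{-1/d}\le\gamma\le1.\tag{2}$$
On a $\gamma$-separated sequence, every mistake after the first round has $e_t>\gamma$. This proves the upper bound of Theorem 1.

## 5 Matching lower bounds

To make the rule repeat a mistake, we must remove the sample that corrected it. This takes $k$ new samples, which must be removed in turn, until all surviving descendants are stored far away. The difficulty is to pack the survivors tightly without letting them attract later queries.

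### 5.1 Cascades

Choose linear coordinates $x=(a,z)\in\mathbb R^{d-1}\times\mathbb R$, with basis $\mathbf e_1,\dots,\mathbf e_d$, such that
$$\max(|a|_\infty,|z|)\le\|x\|\le K|a|_\infty+|z|$$
for some $K$. The standard coordinates work for the sup and Euclidean norms. In general, take a unit vector $\mathbf e_d$ and sufficiently long basis vectors parallel to a hyperplane supporting the unit ball at $\mathbf e_d$. We call $z$ the *altitude*, and the first $d-1$ directions *horizontal*.

A *cascade* is a finite ordered rooted tree with a point $x_v=(a_v,z_v)$ at each node. Every internal node, except possibly the root, has exactly $k$ children. Each non-root node $v$ lies strictly below its parent. Its *step* $s_v$, the distance to its parent, must satisfy:

- **(C1)** $s_v<z_g-z_v$, if $v$ has a grandparent $g$;
- **(C2)** $s_v<\|x_v-x_u\|$ for every leaf $u$ that precedes $v$ in depth-first order.

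The *width* is the number of children of the root. The cascade is *$\beta$-isolated* if the distance from the root to every other node exceeds $\beta$ times the diameter of the cascade.

**Lemma 8.** *Take a cascade of width $M$. Present $M$ copies of the root and then the other nodes in depth-first order, perturbed so that all points are distinct. If the perturbation is small enough, $k$C1NN attaches every non-root node to its parent, or to a copy of it when the parent is the root.*

**Proof.** Argue by induction along the sequence. Before the last child of the root arrives, the copies of the root are used at most $2M-2<kM$ times, so one of them is still available.

When $v$ arrives, its parent is available. Every earlier internal node that is not an ancestor of $v$ has had $k$ children and has been deleted. The only competitors are therefore higher ancestors and earlier leaves. They are strictly farther away by (C1) and (C2). ∎

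**Lemma 9.** *Fix $\beta\in(0,1)$. Suppose that for every large $n$ there is a $\beta$-isolated cascade with at most $n$ nodes and width at least $F(n)$. Then $M_k(T,\gamma)=\Omega(\gamma^{-d}F(\lfloor T\gamma^d\rfloor))$ when $\gamma$ is small enough and $T\gamma^d$ is large enough.*

**Proof.** Take $n=\lfloor T\gamma^d\rfloor$ and rescale the cascade to diameter $\gamma/\beta$. For a small constant $c\le1/2$, the interior of the cube contains $\lfloor c\gamma^{-d}\rfloor$ translates of it at mutual distance more than $2\gamma/\beta$.

Present the translates one after another as in Lemma 8. This uses at most $2nc\gamma^{-d}\le T$ points, and other translates are too far away to compete with any parent. Give label $1$ to the copies of the roots and label $0$ to everything else. The sequence is $\gamma$-separated, and every child of a root is misclassified. ∎

### 5.2 Flat cascades

We say that *flat cascades exist* if there is $w\ge0$ such that, for every $\epsilon>0$, some cascade has the following properties:

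- its root is $(0,1)$ and has $k$ children;
- every non-root node satisfies $|a_v|_\infty\le w$ and $s_v\le z_v\le4/5$;
- every leaf has altitude less than $\epsilon$.

We call such a cascade *$\epsilon$-flat*.

**Lemma 10.** *Flat cascades exist for the sup norm if $k\le2^d$, for any norm if $k=2$, and for the Euclidean norm if $d\ge C_0\log k$. For the sup norm we may also require:*

**(S)** *For each non-root node $v$, we have $|a_v|_\infty<1$, the step $s_v$ equals the drop in altitude from the parent, and the closed ball of radius $s_v$ around $x_v$ lies in $[-1,1]^{d-1}\times[0,1]$.*

**Proof.** *Sup norm.* Suppose that a cascade rooted at $(0,1)$ satisfies (S) and has all leaves strictly below altitude $\lambda<2$. A single node is such a cascade, with $\lambda=3/2$. Consider its $2^d$ images under the maps
$$x\mapsto rx+(r\omega,z_0),\qquad\omega\in\{-1,1\}^{d-1},\quad(z_0,r)\in\Big\{\big(0,\tfrac12\big),\ \big(\tfrac\lambda2,\tfrac12-\tfrac\lambda4\big)\Big\}.$$
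Make any $k$ of these images the subtrees of a new root $(0,1)$, listing those with $z_0=0$ first.

Since $z_0+2r=1$, the root of each image has step and drop equal to $r$. The balls of radius $s_v$ around the nodes of an image, including its root, lie in $(r\omega+[-r,r]^{d-1})\times[z_0,1]$. This gives (S), which implies (C1).

For (C2), the leaves of an image with a different $\omega$ lie over a different open horizontal orthant. The leaves of an earlier image with the same $\omega$ lie strictly below $z_0=\lambda/2$. In both cases they avoid these balls.

All leaves now lie below $\lambda-\lambda^2/4$, so iterating drives $\lambda$ to $0$. Non-root nodes have altitude at most $1/2+\lambda/4$, which is eventually below $4/5$.

*Any norm, $k=2$.* Place the construction for $d=1$ on the vertical axis.

*Euclidean norm.* If $d\ge C_0\log k$, the horizontal space contains 14 orthogonal subspaces, each holding $k$ vectors of norm $1/2$ at mutual distance at least $0.65$. Indeed, by Hoeffding's inequality and a union bound, $k$ normalized random sign vectors in dimension $O(\log k)$ have all pairwise inner products at most $0.15$ with positive probability. Let $\xi_{i,b}$ be vector number $b$ in subspace number $i\bmod14$.

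Put $\theta=4/5$. In a sufficiently deep complete $k$-ary tree, place the node $(b_1,\dots,b_l)$ at
$$\Big(\sum_{i\le l}\theta^i\xi_{i,b_i},\ \theta^l\Big).$$
Its step is $\frac{\sqrt5}4\theta^l<0.56\,\theta^l$, while its grandparent is higher by $0.5625\,\theta^l$. This gives (C1).

An earlier leaf first differs from this node at some index $i\le l$. Projecting on subspace $i\bmod14$ shows that their distance is at least
$$\theta^i\Big(0.65-\frac{\theta^{14}}{1-\theta^{14}}\Big)>0.6\,\theta^l.$$
This gives (C2), and we may take $w=2$. ∎

### 5.3 Caps below $2^d$

**Proposition 11.** *Suppose that $k<2^d$ and that flat cascades exist. There is $\beta>0$ such that, for every large $J$, some $\beta$-isolated cascade has $\Theta(2^{dJ})$ nodes, diameter $\Theta(2^J)$ and width $\Theta(2^{(d-q)J})$. For each $0\le j<J$, it has $\Theta(2^{dJ}k^{-j})$ nodes at depth $J-j+1$, each lying at least $2^j/3$ below its parent.*

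**Proof.** We arrange flat cascades in nested blocks that are much wider than they are tall, with gaps between neighboring blocks. Note that $d\ge2$. Constants are chosen in the order $\eta,m,\epsilon,\kappa$, independently of $J$.

**Step 1: directions.** Since $q<d$, there is a rational $\eta\in(0.9,1)$ with $q\le\eta(d-1+\eta^2)$. Put $\alpha=1/(d-1+\eta^2)$. Fix a periodic sequence of directions in which each horizontal direction has frequency $\alpha$ and direction $d$ has frequency $\eta^2\alpha$.

Let $\nu_0,\nu_1,\dots$ consist of $m$ copies of $d$ followed by this periodic sequence. Write $P_\nu(i)=k^{|\{l<i:\,\nu_l=\nu\}|}$. For every horizontal $\nu$,
$$P_\nu(i)\le C2^{\eta(i-m)}\quad(i\ge m),\qquad P_d(i)\le C_mP_\nu(i)^{\eta^2}\quad(i\ge0),\tag{3}$$
where $C$ does not depend on $m$. In particular, $P_d(i)\le C'_m2^{\eta i}$.

Let $n$ be the largest integer with $k^n\le\kappa2^J$. For large $J$, each direction occurs at most $n$ times among $\nu_0,\dots,\nu_{J-1}$. Keep these $J$ terms and discard the rest. Then append directions, horizontal ones first, until each occurs exactly $n$ times. The sequence now has length $H=dn$. The second inequality in (3) still holds whenever $\nu_i$ is horizontal.

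**Step 2: strides.** Define
$$W_l=(k-1)\sum_{l'<l}W_{l'}+2w+k^{\eta l}.$$
Since $W_{l+1}\le kW_l+k^{\eta(l+1)}$, we have $W_l=O(k^l)$. For $i<H$, set
$$\Delta_i=\begin{cases}\epsilon P_d(i)\,\mathbf e_d&\text{if }\nu_i=d,\\ W_l\,\mathbf e_{\nu_i}&\text{if }\nu_i<d\text{ and }P_{\nu_i}(i)=k^l.\end{cases}$$
Let $L_j=(2^j+2^{\eta j})/2$ and $\tau_j=(2-2^\eta)2^{\eta j}/4$. Then $L_0=1$, $L_{j+1}=2L_j-2\tau_j$ and $\tau_j\le L_j/25$.

We can choose the constants so that
$$(k-1)\|\Delta_j\|\le\tau_j\quad\text{for }j<J,\tag{4}$$
$$\nu_i<d\ \text{ and }\ P_{\nu_i}(i)^\eta<L_j\quad\Longrightarrow\quad\epsilon P_d(i)\le\tau_j,\tag{5}$$
$$(k-1)\sum_{i<H}\|\Delta_i\|\le L_J/100.\tag{6}$$
Indeed, by (3), a large $m$ gives (4) for horizontal strides, and then a small $\epsilon$ gives it for vertical strides. Under the hypothesis of (5), we have $P_d(i)\le C_mL_j^\eta\le C_m2^{\eta j}$, so a small $\epsilon$ also gives (5). The sum in (6) is $O(k^n)$, so a small $\kappa$ gives (6).

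**Step 3: the tree.** For $0\le j\le J$, the nodes of *level $j$* are the words $v=(b_{H-1},\dots,b_j)$ over $\{0,\dots,k-1\}$, ordered lexicographically. The node $v$ has *base* $o(v)=\sum_{i\ge j}b_i\Delta_i$ and position $o(v)+L_j\mathbf e_d$. For $j<J$, its parent is obtained by deleting $b_j$.

The nodes of level $J$ are the children of a root placed at $\frac32L_J\mathbf e_d$. Each node $v$ of level $0$ is the root of a fixed $\epsilon$-flat cascade translated by $o(v)$. The nodes of that cascade inherit the word and base of $v$.

By (4), a node of level $j<J$ has step at most $L_j-\tau_j$ and drop at least $L_j-3\tau_j\ge0.88L_j$. By (6), a node of level $J$ has step at most $0.51L_J$ and drop at least $0.49L_J$. Adding two consecutive drops gives (C1) at every level $j<J$. It also gives (C1) for the children of level-$0$ nodes, whose steps are at most $4/5$. Deeper nodes inherit (C1) from the flat cascade.

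**Step 4: condition (C2).** Leaves have altitude at most $L_J/100+1$, which settles the nodes of level $J$. Pairs within one flat cascade need no further check.

Now let $v$ have level $j<J$ or be a non-root node of a flat cascade. Let $u$ be an earlier leaf, not in the same flat cascade as $v$. Let $i$ be the largest index at which their words differ, so that $b_i(u)<b_i(v)$. Write $\zeta$ for the altitude of $o(v)$, and note that $s_v\le z_v-\zeta$. The digits with indices below $i$ contribute at most $\epsilon(P_d(i)-1)$ to the altitude of a base.

If $\nu_i=d$, then
$$z_u<\zeta-\epsilon P_d(i)+\epsilon(P_d(i)-1)+\epsilon=\zeta,$$
so $\|x_v-x_u\|>z_v-\zeta\ge s_v$.

If $\nu_i<d$, the definition of $W_l$ shows that $x_u$ and $x_v$ differ by at least $P_{\nu_i}(i)^\eta\ge1$ in coordinate $\nu_i$. This exceeds $s_v$ if $v$ is a non-root node of a flat cascade. It also does if $v$ has level $j$ and $P_{\nu_i}(i)^\eta\ge L_j$. In the remaining case, (5) gives $z_u<\zeta+\epsilon P_d(i)\le\zeta+\tau_j$. Hence $z_v-z_u>L_j-\tau_j\ge s_v$.

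The tree is therefore a cascade. Level $j$ has $k^{H-j}$ nodes, and $k^H=\Theta(2^{dJ})$. The root is at least $0.49L_J$ above every other node, and the diameter is $O(L_J)$. All the claims follow. ∎

### 5.4 The cap $2^d$

At the critical cap, halving the steps exactly offsets the growth in the number of descendants. We gain a small additional factor by letting one child take a shorter step.

**Proposition 12.** *Take the sup norm and $k=2^d$. For every $n\ge1$, there is a $\frac14$-isolated cascade of width $n^d$ with $e^{O(n)}$ nodes.*

**Proof.** Write $\mathbf 1=(1,\dots,1)$. A *box node* carries a box $Q=o+\prod_i[0,l_i)$ and a radius $U$. It is placed at $o+U\mathbf 1$, and all leaves below it will lie in $Q$.

Place the root at $\frac32\mathbf 1$. Its children are box nodes of radius $1$. Their boxes are the $n^d$ equal subcubes of $[0,1/32)^d$, in lexicographic order.

**Step 1: admissible splits.** To split a box node, we divide its box into $k$ boxes by successive axis-parallel cuts, always listing the lower side first. Each child, with corner $o'$ and radius $U'$, must satisfy
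$$U'\le U/2,\qquad U-2U'\le o'_i-o_i\le U/4\quad\text{for all }i.\tag{7}$$

Under (7), each coordinate of the parent exceeds that of the child by an amount in $[U/4,U']$. So the child has step at most $U'$ and drop at least $U/4$. The parent's own drop is at least $U/2$, or at least $15U/32$ if it is a child of the root. This gives (C1).

The closed ball of radius $s_v$ around a box node $v$ with corner $o$ lies in $o+[0,\infty)^d$. Every earlier leaf lies on the lower side of a cut separating it from the box of $v$, and hence outside this orthant. This gives (C2).

**Step 2: gaining volume.** Put $\lambda=\operatorname{vol}(Q)^{1/d}/U$, so that initially $\lambda=1/(32n)$. The *aspect* of a box is the ratio of its longest side to its shortest. Suppose that a node has aspect at most $2$ and $\lambda\le1/32$, so that its sides lie in $[\lambda U/2,2\lambda U]$. We perform a round of two splits.

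In the first split, index the children by $\{0,1\}^d$. Give them radius $U/2$, except that the last child receives radius $(1-\xi)U/2$, where $\xi=\lambda/(4d)$. Cut along coordinates $1,\dots,d$ in turn, so that the volume of each child is proportional to the $d$-th power of its radius.

Since $(1-\xi)^d\ge1/2$, each cut leaves a fraction in $[1/2,2/3]$ on its lower side. Thus all aspects are at most $4$. The last child has $o'_i-o_i\ge\lambda U/4\ge\xi U$ for all $i$, so (7) holds. All children have the same parameter $\lambda'$, given by
$$(\lambda/\lambda')^d=1-2^{-d}\big(1-(1-\xi)^d\big).$$
It follows that
$$\lambda'\le2\lambda,\qquad\frac1{\lambda'}\le\frac1\lambda-\frac1{4d^22^d}.\tag{8}$$

The second split is applied to each of these children. Bisect the longest side of every piece $d$ times in succession, and halve the radius. The sides before this split are at most $4\lambda'\le1/4$ times the radius, so (7) holds. The parameter $\lambda'$ is unchanged.

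The aspect also returns to at most $2$. At most $d-1$ sides exceed twice the shortest, and these are bisected first. After that, bisecting a longest side keeps the aspect at most $2$.

By (8), after $O(n)$ rounds every current node has $1/32<\lambda\le1/16$. Its sides then lie in $[U/64,U/8]$.

**Step 3: the leaves.** Perform eight more splits, each cutting the last coordinate into $k$ equal parts and halving the radius. These satisfy (7). In terms of the final radius $U$, the horizontal sides now exceed $2U$, and the vertical side exceeds $k^{-8}U$.

Below each final box node, attach a $k^{-8}$-flat cascade satisfying (S), through the map
$$x\mapsto o+U\big(x+(1,\dots,1,0)\big).$$
Its leaves lie in $Q$, as required. By (S), its steps equal its drops and its balls lie in $o+[0,\infty)^d$. So (C1) and (C2) hold for its nodes too.

The tree has depth $O(n)$, and all non-root nodes lie in $[0,33/32]^d$. This gives the size bound and the isolation. ∎

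### 5.5 Consequences

**Proof of Theorem 1.** The upper bound was proved in Section 4. If $k>2^d$, or if $T\gamma^d$ is bounded by a constant, the lower bound is (1).

Otherwise we apply Lemma 9. For $k<2^d$, Lemma 10 and Proposition 11 give $F(n)=\Omega(n^{1-q/d})$. For $k=2^d$, Proposition 12 gives $F(n)=\Omega(\log^dn)$.

These cover all the listed cases. In (b), the cap is critical only for $d=1$, where every norm is a multiple of the sup norm. In (c), we take $C_0$ large enough that $k<2^d$. ∎

In both constructions the root lies far above all other nodes. For a constant margin, one cascade suffices, and the target can be taken to be a half-space.

**Proof of Corollary 3.** The total loss is at most
$$1+\sum_te_t^p=1+\int_0^{\operatorname{diam}\mathcal X}pr^{p-1}\,|\{t:e_t>r\}|\,dr.$$
Bound the count by $T$ for $r<T^{-1/d}$, by (2) for $T^{-1/d}\le r\le1$, and by its value at $1$ for $r>1$. Integration gives the stated upper bounds.

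For the lower bounds, labels in $\{0,\gamma\}$ on a $\gamma$-separated sequence extend to a 1-Lipschitz target. Hence $R_{k,p}(T)\ge\gamma^p(M_k(T,\gamma)-1)$. Take $\gamma=T^{-1/d}$ if $p<q$, and $\gamma=\gamma_0$ if $p>q$.

If $p=q$, use Proposition 11 with $2^{dJ}=\Theta(T)$. Rescale the cascade by $\Theta(2^{-J})$ so that it fits in the cube and has diameter less than $1$. Let the target be the altitude, shifted so that the cascade takes values in $[0,1]$ and truncated elsewhere. By Lemma 8, each of the $J$ levels $j<J$ contributes
$$\Omega\big(2^{dJ}k^{-j}2^{(j-J)q}\big)=\Omega(T^{1-q/d})$$
to the loss. ∎

## 6 An optimistically universal rule without deletion

The cap limits how often a label is used, but it also discards the location of the sample. R1NN keeps the first effect and avoids the second. It amounts to stringing together the children of each node of the 1NN tree, a classical way to reduce degrees in spanning trees (see [KRY96]).

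**Proof of Theorem 4, parts 1 and 2.** Assume that the inputs are distinct, and let $\psi(t)$ be the index of the nearest past input. One of two cases occurs at each time $t\ge2$.

- We have $\sigma(t)=\psi(t)$. Then $\rho(x_t,x_{\sigma(t)})=d_t$.
- The time $\sigma(t)$ is the latest $u<t$ with $\psi(u)=\psi(t)$. Then $\rho(x_t,x_{\sigma(t)})\le d_t+d_{\sigma(t)}$.

A given index occurs as $\sigma(t)$ at most once in each case. Minkowski's inequality gives part 1.

For part 2, put $d_1=\infty$ and $S=\{t\le T:x_t\in A,\ d_t>\gamma/2\}$. Then $|S|\le N_A(\gamma/2)$. If the loss at time $t$ exceeds $\epsilon$, at least one of the following holds:

- $x_t\notin A$, which happens $V_T(A)$ times;
- $t\in S$, which happens $|S|$ times;
- $x_{\sigma(t)}\notin A$, which happens at most $2V_T(A)$ times;
- the second case occurs with $\sigma(t)\in S$, which happens at most $|S|$ times.

Adding these counts proves part 2. ∎

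Universality follows from part 2 and a form of Lusin's theorem. Step 2 below adapts the partition argument of [Bla22], and is closely related to the description of SMV through distinct inputs in [BHJ23].

**Proof of Theorem 4, part 3.** We may assume $\bar\ell>0$. By Hanneke's necessary conditions, it suffices to prove strong consistency under SMV and weak consistency under WSMV. Fix a process $\mathbb X$ and a measurable $f^*$, and put $\mu=\sum_{t\ge1}2^{-t}\,\mathbb P(X_t\in\cdot)$.

**Step 1: sets with a margin.** Let $\epsilon>0$. By separability of $\mathcal Y$ and the relaxed triangle inequality, $\mathcal X$ has a countable Borel partition $(E_i)$ such that $\ell(f^*(x),f^*(x'))\le\epsilon$ within each cell. By regularity of $\mu$, there are finitely many closed sets $F_i\subset E_i$ whose total measure exceeds $1-\epsilon/2$.

Remove from each $F_i$ the points within distance $\gamma$ of another $F_j$. The sets are closed and disjoint, so the remaining measure still exceeds $1-\epsilon/2$ when $\gamma$ is small. By separability of $\mathcal X$, there is also a totally bounded Borel set of measure greater than $1-\epsilon/2$. Intersecting the two gives a totally bounded set of measure greater than $1-\epsilon$ that satisfies the hypothesis of part 2.

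Let $K_n$ and $\gamma_n$ be the set and margin obtained for $\epsilon=2^{-n}$, and put $A_n=\bigcap_{m\ge n}K_m$. These sets increase, and almost surely every $X_t$ belongs to their union.

Choose a nondecreasing $n(T)\to\infty$, with $n(1)=1$, growing so slowly that $N_{A_{n(T)}}(\gamma_{n(T)}/2)=o(T)$. By part 2, the average loss at time $T$ is at most
$$2^{-n(T)}+o(1)+3\bar\ell\,\frac{V_T(A_{n(T)})}T,\tag{9}$$
where the $o(1)$ term is deterministic.

**Step 2: few distinct outliers.** Let $T_j=\max\{T:n(T)\le j\}$. Let $\mathcal E_j$ be the event that two distinct points among $X_1,\dots,X_{T_j}$ are within distance $\delta_j$, where $\delta_j>0$ is small enough that $\mathbb P(\mathcal E_j)\le2^{-j}$.

Divide each $A_{j+1}\setminus A_j$ into countably many Borel sets of diameter at most $\delta_j$. Together with $A_1$ and $\mathcal X\setminus\bigcup_jA_j$, they form a countable partition. Let $G_T$ be the number of its cells visited by time $T$.

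If $j\ge n(T)$, then $T\le T_j$. So, outside the event $\bigcup_{j\ge n(T)}\mathcal E_j$, distinct points counted by $V_T(A_{n(T)})$ almost surely lie in distinct cells. Thus
$$V_T(A_{n(T)})\le G_T+T\sum_{j\ge n(T)}\mathbb 1_{\mathcal E_j}.$$
The last sum has expectation at most $2^{1-n(T)}$, and by Borel–Cantelli it is almost surely zero for large $T$. Therefore (9) tends to $0$ almost surely under SMV, and in expectation under WSMV. ∎

## 7 Conclusion

On the $d$-dimensional cube with the sup norm, $k$C1NN keeps a finite mistake bound exactly when $k>2^d$, and we determined its worst-case rate in all three regimes. The relay rule shows that this cost comes from deleting locations, which optimistic universality does not require.

Our upper bounds hold in every norm, but the matching lower bounds do not cover every pair of cap and norm. In Euclidean space, the smallest cap giving a finite mistake bound is $2^{\Theta(d)}$ by Theorem 1, and its exact value remains open. By Proposition 11, the exponent $1-q/d$ is sharp for every $k<2^d$ for which flat cascades exist. Deciding when they exist appears to be a question about spherical packings.
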